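\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalise,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\LOCAL}{\mathsf{LOCAL}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}

\title{A Square-Root Potential for Introvert Clustering\\ and Distributed List Edge Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chang and Dolatabadi recently proved that, for every constant $\varepsilon>0$, list $(\frac32+\varepsilon)\Delta$-edge coloring takes $O(\log^2 n)$ randomized and $\widetilde O(\log^2 n)$ deterministic rounds in the $\LOCAL$ model, provided that the maximum degree $\Delta$ is at least a constant $\Delta_0(\varepsilon)$ or the graph is bipartite.
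Most of their proof builds a \emph{layered introvert network decomposition} by modifying the recursive algorithm of Ghaffari and Grunau.

We give a simpler proof in which this decomposition is built from scratch.
The algorithm maintains one partition of the vertices.
In each phase, every part outputs a dense subset as a cluster, and some boundary vertices move to neighboring parts of at least the same volume.
The sum of the square roots of the volumes then decreases geometrically.
One analysis covers both the randomized and the deterministic algorithm, and the deterministic bound improves to $O(\log^2 n\log^* n)$.
The only graph-theoretic results used without proof are two existence theorems for list edge colorings, both of which the original proof also uses.
\end{abstract}

\section{Introduction}

Our setting is the $\LOCAL$ model~\cite{Linial92}.
The $n$ vertices of a simple graph $G=(V,E)$ are processors that communicate along the edges in synchronous rounds, with no limit on message size or local computation.
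They have distinct identifiers from $\{1,\ldots,N\}$, where $N=\poly(n)$ is known to all of them and $N\geq2$.
At the start, a vertex sees only its own edges and their inputs.

A randomized algorithm succeeds \emph{with high probability} if it fails with probability at most $n^{-c}$, for a constant $c\geq1$ of our choice.
The notation $\widetilde O(\cdot)$ hides powers of $\log\log n$, and $\log$ is the binary logarithm.

\subsection{List Edge Coloring}

An instance of \emph{list $k$-edge coloring} gives each edge $e$ a set $L(e)$ of $k$ or more colors.
The task is to find a \emph{proper $L$-edge coloring}, that is, to pick one color from each list so that edges with a common endpoint get different colors.
We write $\Delta$ for the maximum degree of $G$.

\paragraph{The greedy threshold.}
With $k=2\Delta-1$, every partial solution can be completed, and a deterministic polylogarithmic-round algorithm is due to Fischer, Ghaffari, and Kuhn~\cite{FGK17}.
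With one color fewer, a partial solution may get stuck, and deterministic algorithms need $\Omega(\log_\Delta n)$ rounds~\cite{CHLPU20}.

\paragraph{Below the greedy threshold.}
Most algorithms for smaller $k$ assume that all lists are equal.
This includes the work on roughly $3\Delta/2$ colors~\cite{GKMU18,BMNSU25,MNS26} and the recent $(\Delta+1)$-edge coloring algorithm for bipartite graphs~\cite{BBN26}.
For arbitrary lists, Elkin, Pettie, and Su~\cite{EPS15} gave a randomized algorithm with $k=(1+\varepsilon)\Delta$, for constant $\varepsilon>0$ and sufficiently large $\Delta$.
It can be derandomized with the network decomposition of Ghaffari and Grunau~\cite{GG24}, which gives $\widetilde O(\log^3 n)$ rounds; see~\cite{CD26}.
Newer algorithms for the Lov\'asz local lemma~\cite{FGHMN26} may speed up this route, but it would still need a deterministic network decomposition and large $\Delta$.

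Chang and Dolatabadi~\cite{CD26} reached $\widetilde O(\log^2 n)$ deterministic rounds with $k=(\frac32+\varepsilon)\Delta$, for large $\Delta$ and for all bipartite graphs.
We give a short proof of their theorem, with $\log^* n$ in place of the hidden $\poly(\log\log n)$ factor.

\begin{restatable}[List edge coloring]{theorem}{mainthm}
\label{thm:main}
Let $\varepsilon>0$ be a constant.
There is a constant $\Delta_0(\varepsilon)$ with the following property.
If $\Delta\geq\Delta_0(\varepsilon)$, or if $G$ is bipartite and $\Delta$ is arbitrary, then list $(\frac32+\varepsilon)\Delta$-edge coloring is solvable in the $\LOCAL$ model in $O(\log^2 n)$ rounds with high probability, and in $O(\log^2 n\log^* n)$ rounds deterministically.
\end{restatable}

\Cref{tab:comparison} compares the two proofs.

\begin{table}[ht]
\centering
\caption{The two proofs of the list edge coloring theorem. Both use the existence theorems of~\cite{BDLP24,BKW97} inside a cluster.}
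\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Type & Rounds & Source of the clusters & Reference\\
\midrule
Randomized & $O(\log^2 n)$ & The clustering of~\cite{MPX13} & \cite{CD26}\\
Deterministic & $\widetilde O(\log^2 n)$ & A modification of the recursion of~\cite{GG24} & \cite{CD26}\\
\midrule
Randomized & $O(\log^2 n)$ & \Cref{sec:construction} & \Cref{thm:main}\\
Deterministic & $O(\log^2 n\log^* n)$ & \Cref{sec:construction} & \Cref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Technique: A Square-Root Potential}

\paragraph{Clustering terminology.}
Let $H$ be a graph and $X$ a set of its vertices.
We write $H[X]$ for the induced subgraph, $e_H(X)$ for the number of edges of $H[X]$, and $\partial_H(X)$ for the number of edges with exactly one endpoint in $X$.
The \emph{volume} of $X$ is
\[
\vol_H(X)=\sum_{v\in X}\deg_H(v)=2e_H(X)+\partial_H(X).
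\]
The following notion is due to Chang and Dolatabadi.

\begin{definition}[Layered introvert network decomposition~\cite{CD26}]
\label{def:layered}
Let $\mathcal C_1,\ldots,\mathcal C_\ell$ be families of subsets of $V$, called \emph{clusters}, where the clusters within one family are disjoint.
Put $G_1=G$, and obtain $G_{i+1}$ from $G_i$ by deleting the edges of $G_i[C]$ for all $C\in\mathcal C_i$.
The families form an \emph{$(\eta,\ell,D)$-layered introvert network decomposition} if three conditions hold.
\begin{description}
\item[Coverage.] The graph $G_{\ell+1}$ has no edges.
\item[Low diameter.] Any two vertices of a cluster are at distance at most $D$ in $G$.
\item[Introvert property.] If $v\in C\in\mathcal C_i$, then $\deg_{G_i[C]}(v)\geq(\frac12-\eta)\deg_{G_i}(v)$.
\end{description}
\end{definition}

Coloring the edges from such a decomposition is a short argument.
The difficulty lies in the next statement, which~\cite{CD26} proves with the deterministic bound $\widetilde O(\log^2 n)$.

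\begin{restatable}[Layered introvert decomposition]{theorem}{decompthm}
\label{thm:decomp}
Let $\eta\in(0,\frac12)$ be a constant.
On any graph, $O(\log^2 n)$ rounds suffice to compute an $(\eta,O(\log n),O(\log n))$-layered introvert network decomposition with high probability, and $O(\log^2 n\log^* n)$ rounds suffice to compute one deterministically.
\end{restatable}

\paragraph{The earlier construction.}
The randomized algorithm of~\cite{CD26} draws a fresh Miller--Peng--Xu clustering~\cite{MPX13} for each layer and trims it.
Derandomizing the layers separately would cost an extra logarithmic factor.
Their deterministic algorithm therefore runs the recursion of~\cite{GG24} on the line graph, with an additional invariant.
It imports the sampling lemma of that paper and strengthens a chain of five statements from its base case.

\paragraph{Our construction.}
We keep a single partition of $V$, starting from singletons, and change it by one hop per layer.
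Progress is measured by
\[
\Phi=\sum_{\text{parts }P}\sqrt{\vol(P)},
\]
where volumes count only the edges that remain.
If few edges leave a part, then it contains an introvert cluster with a constant fraction of its volume, and deleting the edges of that cluster lowers $\Phi$.
If many edges run between parts, then we move their endpoints from the lighter side to the heavier side.
This also lowers $\Phi$, because the square root is strictly concave.

Moves can cancel when a part gains as much as it loses.
To prevent this, each part decides either only to give or only to receive.
A fair coin is good enough for this decision, and so is an $O(\log^* n)$-round deterministic rule on the graph of parts.
Thus $\Phi$ shrinks by a constant factor per phase (in expectation, if coins are used).
After $O(\log n)$ phases no edge is left, and the parts have grown only to radius $O(\log n)$.

\paragraph{Relation to earlier ideas.}
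The reduction in \Cref{sec:coloring} is that of~\cite{CD26}, with a slightly shorter treatment of small degrees.
\Cref{lem:core} plays the role of their trimming lemma; its proof is the classical argument that a dense graph has a subgraph of large minimum degree.
Letting boundary vertices move from giving clusters to receiving clusters, so that radii grow by one per step, comes from Rozho\v{n} and Ghaffari~\cite{RG20}.
Ghaffari, Grunau, and Rozho\v{n}~\cite{GGR21} refined that method with a token argument, and also chose the two roles by local symmetry breaking among the clusters.
Sharing work between layers is a central idea of~\cite{GG24}.
\Cref{lem:dicut} is essentially due to Kawarabayashi and Schwartzman~\cite{KS18}, who build on Kuhn's defective coloring~\cite{Kuhn09}.
What we add is the rule of moving toward larger volume, together with the potential $\Phi$, which measures the growth of parts and the removal of edges at once.

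\subsection{Roadmap}

\Cref{sec:coloring} derives \Cref{thm:main} from \Cref{thm:decomp}.
\Cref{sec:construction} proves \Cref{thm:decomp}.
\Cref{sec:conclusion} records two further consequences and some questions.

\section{List Edge Coloring}
\label{sec:coloring}

\subsection{Coloring One Cluster}

We quote two existence theorems.
Neither concerns distributed computation.

\begin{theorem}[Bonamy, Delcourt, Lang, and Postle~\cite{BDLP24}]
\label{thm:bdlp}
For each $\gamma>0$ there is a number $\Delta_1(\gamma)$ with the following property.
Suppose that a graph $H$ has maximum degree $\Delta(H)\geq\Delta_1(\gamma)$ and minimum degree at least $\ln^{25}\Delta(H)$, and that $|L(uv)|\geq(1+\gamma)\max\{\deg_H(u),\deg_H(v)\}$ for all edges $uv$.
Then $H$ has a proper $L$-edge coloring.
\end{theorem}

\begin{theorem}[Borodin, Kostochka, and Woodall~\cite{BKW97}]
\label{thm:bkw}
A bipartite graph $H$ has a proper $L$-edge coloring whenever $|L(uv)|\geq\max\{\deg_H(u),\deg_H(v)\}$ for all edges $uv$.
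\end{theorem}

With additive slack, the two combine into one statement.

\begin{corollary}
\label{cor:additive}
For each $\eta\in(0,1)$ there is a number $\Delta_2(\eta)$ with the following property.
Let $H$ have maximum degree at most $\Delta$, and suppose that $\Delta\geq\Delta_2(\eta)$ or that $H$ is bipartite.
If
\[
|L(uv)|\geq\max\{\deg_H(u),\deg_H(v)\}+\eta\Delta
\]
for all edges $uv$, then $H$ has a proper $L$-edge coloring.
\end{corollary}

\begin{proof}
The bipartite case is contained in \Cref{thm:bkw}.
Otherwise, let $k=\lfloor\eta\Delta/2\rfloor$.
For every vertex $v$ of $H$, add $k$ new vertices that form a clique together with $v$, and give the new edges lists of size $3\Delta$.
All degrees now lie between $k$ and $2\Delta$, and $k\geq\max\{\Delta_1(\eta/4),\ln^{25}(2\Delta)\}$ once $\Delta$ is large.
For an old edge $uv$ with $d=\max\{\deg_H(u),\deg_H(v)\}$, we have
\[
\left(1+\frac\eta4\right)(d+k)\leq d+k+\frac\eta4\cdot2\Delta\leq d+\eta\Delta\leq|L(uv)|.
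\]
So \Cref{thm:bdlp} with $\gamma=\eta/4$ colors the enlarged graph, and hence $H$.
\end{proof}

\subsection{Coloring the Layers}

\mainthm*

\begin{proof}
We may assume $\varepsilon\leq\frac12$.
Put $\eta=\varepsilon/2$ and $\Delta_0(\varepsilon)=\Delta_2(\eta)$.
By \Cref{thm:decomp}, we can compute an $(\eta,\ell,D)$-layered introvert network decomposition with $\ell,D=O(\log n)$ within the stated time.
For $i=\ell,\ldots,1$, we extend a coloring of $G_{i+1}$ to one of $G_i$, starting from the edgeless graph $G_{\ell+1}$.

\paragraph{The extension exists.}
Let $C\in\mathcal C_i$ and $H=G_i[C]$.
A vertex $v\in C$ meets exactly $\deg_{G_i}(v)-\deg_H(v)$ colored edges.
This number is at most $\Delta-\deg_H(v)$, and by the introvert property it is also at most $(\frac12+\eta)\Delta$.
Take an edge $uv$ of $H$ with $\deg_H(u)\geq\deg_H(v)$, and use the first bound at $u$ and the second at $v$.
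The number of colors of $L(uv)$ that appear at neither endpoint is at least
\[
\left(\frac32+\varepsilon\right)\Delta-\bigl(\Delta-\deg_H(u)\bigr)-\left(\frac12+\eta\right)\Delta
=\deg_H(u)+\eta\Delta.
\]
If $G$ is bipartite, then so is $H$.
In both cases of the theorem, \Cref{cor:additive} therefore colors $H$ from these unused colors.

\paragraph{Distributed implementation.}
In $O(D)$ rounds, the vertex of $C$ with the smallest identifier learns $H$ and the unused colors, finds a coloring by exhaustive search, and announces it.
Different clusters of $\mathcal C_i$ share no vertex, so they can do this simultaneously without conflict.
All layers together take $O(\ell D)=O(\log^2 n)$ rounds.
\end{proof}

\section{Construction of Introvert Decomposition}
\label{sec:construction}

Fix $\eta\in(0,\frac12)$.
We first give two elementary tools, then the algorithm and its analysis.

\subsection{Cores and Directed Cuts}

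A \emph{core} of a vertex set $P$ in a graph $H$ is a subset $C\subseteq P$, possibly empty, that maximizes
\[
f(C)=e_H(C)-\left(\frac12-\eta\right)\vol_H(C).
\]

\begin{lemma}[Cores]
\label{lem:core}
If $C$ is a core of $P$ in $H$, then $\deg_{H[C]}(v)\geq(\frac12-\eta)\deg_H(v)$ for all $v\in C$, and
\[
e_H(C)+\frac12\partial_H(P)\geq\eta\vol_H(P).
\]
\end{lemma}

\begin{proof}
The first claim is the inequality $f(C)\geq f(C\setminus\{v\})$.
The second follows from $e_H(C)\geq f(C)\geq f(P)=\eta\vol_H(P)-\frac12\partial_H(P)$.
\end{proof}

An arc of a directed graph \emph{leaves} a set $S$ if its tail is in $S$ and its head is not.
In the next lemma, nodes know their incident arcs and the weights of these arcs, and they can communicate along them in both directions.

\begin{lemma}[Directed cuts; cf.~\cite{KS18}]
\label{lem:dicut}
Let $Q$ be a loopless directed multigraph with nonnegative arc weights of sum $W$, whose nodes have distinct identifiers in $\{1,\ldots,N\}$.
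\begin{itemize}
\item If each node joins $S$ by an independent fair coin, the arcs leaving $S$ have expected weight $W/4$.
\item In $O(\log^* N)$ deterministic rounds on $Q$, one can find a set $S$ such that the arcs leaving $S$ have weight at least $W/8$.
\end{itemize}
\end{lemma}

\begin{proof}
In the first case, each arc leaves $S$ with probability $1/4$.
For the second, we discard arcs of total weight at most $W/2$, properly color the rest of $Q$ with $O(1)$ colors, and then fix the coins one color at a time.

\paragraph{Reducing the number of colors.}
Suppose that the nodes have colors in $\{1,\ldots,q\}$ and that the two ends of every remaining arc differ in color.
Initially the identifiers give this with $q=N$.
Let $k=\lceil\log q\rceil^2$.
The difference of two distinct colors has at most $\log q$ prime divisors.
By averaging, a node of color $a$ can choose one of the first $k$ primes, say $p$, such that at most a $1/\log q$ fraction of its outgoing weight goes to nodes whose color is congruent to $a$ modulo $p$.
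It discards those arcs and takes the new color $(p,\,a\bmod p)$.
All nodes do this at once.
The ends of a remaining arc then differ in their prime or in their residue.
As the $k$th prime is at most $k^2$ for $k\geq2$, we may replace $q$ by $k^3=\lceil\log q\rceil^6$.

Fix a constant $q_0\geq16$ such that $\lceil\log q\rceil^6\leq\sqrt q$ for all $q>q_0$, and repeat the step while $q>q_0$.
There are $O(\log^* N)$ steps.
Each starts with $\log q>4$ and at least halves $\log q$.
Summing backward from the last step, the discarded weight is at most $(\frac14+\frac18+\cdots)W=W/2$.

\paragraph{Fixing the coins.}
With fair coins, the remaining arcs that leave $S$ have expected weight at least $W/8$.
Go through the at most $q_0$ colors.
Each node of the current color fixes its coin so as to maximize the conditional expected contribution of its own remaining arcs, incoming and outgoing.
No remaining arc joins two such nodes, so the total conditional expectation does not decrease.
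At the end it equals the weight of the remaining arcs that leave $S$.
\end{proof}

\subsection{The Algorithm}

We maintain a partition of $V$ into \emph{parts}.
Initially each vertex forms its own part and is the \emph{center} of that part.
A part keeps its center throughout, even if that vertex moves to another part.
Phase $i$ starts from the graph $G_i$, where $G_1=G$.
Write $w_P=\vol_{G_i}(P)$ for the volume of a part $P$ at the start of the phase.

\begin{enumerate}
\item \textbf{Extract.}
Every part $P$ chooses a core $C_P$ in $G_i$.
The nonempty cores form $\mathcal C_i$, and deleting the edges inside them gives $G_{i+1}$.

\item \textbf{Propose.}
A vertex $v\in P$ is a \emph{proposer} if it has a $G_i$-neighbor in a part $P'\neq P$ with $w_{P'}\geq w_P$.
It picks one such part $P'$ and creates an arc from $P$ to $P'$ of weight $\deg_{G_{i+1}}(v)/\sqrt{w_P}$.
These arcs form a directed multigraph $Q$ on the parts.

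\item \textbf{Move.}
Apply either version of \Cref{lem:dicut} to $Q$, using the identifiers of the centers, to get a set $S$ of parts.
Every proposer whose arc leaves $S$ moves to the part it picked.
\end{enumerate}

\subsection{The Potential Decreases}

Let $\Phi_i=\sum_P\sqrt{w_P}$ be the potential at the start of phase $i$.
A part of volume zero has no arcs and keeps volume zero, so we omit such parts from all sums.
Fix a phase with $\Phi_i>0$.
Let $W$ be the total weight of $Q$, let $M$ be the weight of the arcs leaving $S$, and put
\[
A=\sum_P\frac{e_{G_i}(C_P)}{\sqrt{w_P}}.
\]
The first lemma shows that there is much to extract or much to move.
The second shows that either one lowers the potential.

\begin{lemma}
\label{lem:available}
$A+W\geq\eta\Phi_i$.
\end{lemma}

\begin{proof}
Divide the inequality of \Cref{lem:core} by $\sqrt{w_P}$ and sum over the parts:
\[
\eta\Phi_i\leq A+\sum_P\frac{\partial_{G_i}(P)}{2\sqrt{w_P}}.
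\]
An edge between distinct parts $P$ and $P'$ with $w_P\leq w_{P'}$ contributes at most $1/\sqrt{w_P}$ to the last sum.
Charge this to its endpoint in $P$, which is a proposer; if the volumes are equal, choose either endpoint.
Edges between parts survive in $G_{i+1}$.
Hence a proposer $v\in P$ is charged at most $\deg_{G_{i+1}}(v)/\sqrt{w_P}$, the weight of its arc, and the last sum is at most $W$.
\end{proof}

\begin{lemma}
\label{lem:drop}
$\Phi_{i+1}\leq\Phi_i-A-M^2/(8\Phi_i)$.
\end{lemma}

\begin{proof}
Let $x_P$ and $y_P$ be the volumes in $G_{i+1}$ of the sets of vertices that leave and enter $P$, respectively.
The volume of $P$ at the start of the next phase is
\[
w'_P=w_P-2e_{G_i}(C_P)-x_P+y_P.
\]
Expanding the squares verifies the identity
\begin{equation}
\label{eq:identity}
\Phi_{i+1}-\Phi_i
=\sum_P\frac{w'_P-w_P}{2\sqrt{w_P}}
-\sum_P\frac{\bigl(\sqrt{w_P}-\sqrt{w'_P}\bigr)^2}{2\sqrt{w_P}}.
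\end{equation}

By the choice of arc weights, $\sum_Px_P/\sqrt{w_P}=M$.
Vertices move only to parts of at least the same volume, so $\sum_Py_P/\sqrt{w_P}\leq M$.
The first sum in \eqref{eq:identity} is therefore at most $-A$.

If $x_P>0$, then $P\in S$, so $y_P=0$ and $w'_P\leq w_P-x_P$.
For such a part,
\[
\sqrt{w_P}-\sqrt{w'_P}=\frac{w_P-w'_P}{\sqrt{w_P}+\sqrt{w'_P}}\geq\frac{x_P}{2\sqrt{w_P}}.
\]
By this and the Cauchy--Schwarz inequality, the second sum in \eqref{eq:identity} is at least
\[
\frac18\sum_P\frac{x_P^2}{w_P^{3/2}}
\geq\frac{\bigl(\sum_Px_P/\sqrt{w_P}\bigr)^2}{8\sum_P\sqrt{w_P}}
=\frac{M^2}{8\Phi_i}.\qedhere
\]
\end{proof}

\subsection{Completing the Construction}

\decompthm*

\begin{proof}
Put $\delta=\eta^2/2048$ and run $\ell=\lceil(c+2)\delta^{-1}\ln N\rceil=O(\log n)$ phases, where $c\geq1$ is any constant.
The introvert property holds by \Cref{lem:core}.

\paragraph{Coverage.}
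Condition on the execution up to Step~3 of phase $i$.
This determines $\Phi_i$, $A$, and $W$.
In both versions of \Cref{lem:dicut}, $\mathbb E[M^2]\geq(\mathbb E[M])^2\geq W^2/64$.
If $\Phi_i>0$, then one of $A$ and $W$ is at least $\eta\Phi_i/2$ by \Cref{lem:available}, so \Cref{lem:drop} gives
\[
\mathbb E[\Phi_{i+1}]\leq\Phi_i-A-\frac{W^2}{512\,\Phi_i}\leq(1-\delta)\Phi_i.
\]
If $\Phi_i=0$, then $\Phi_{i+1}=0$.
Since $\Phi_1=\sum_v\sqrt{\deg_G(v)}\leq N^2$, removing the conditioning and iterating yields
\[
\mathbb E[\Phi_{\ell+1}]\leq e^{-\delta\ell}N^2\leq N^{-c}<1.
\]
If $G_{\ell+1}$ has an edge, then $\Phi_{\ell+1}\geq1$.
For the deterministic algorithm this is impossible.
For the randomized algorithm it has probability at most $N^{-c}\leq n^{-c}$, by Markov's inequality.

\paragraph{Low diameter.}
At the start of phase $i$, every vertex is within distance $i-1$ in $G$ of the center of its part.
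This follows by induction: a vertex moves only to a part that contained one of its neighbors at the start of the phase.
Each cluster lies in one part when it is chosen, so we may take $D=2\ell$.

\paragraph{Round complexity.}
Each vertex stores its remaining edges and the identifier of its center.
In $O(\ell)$ rounds, a center learns its part and the incident edges, computes the volume and a core, and reports them back.
The vertices then make their proposals and report them to the centers of both parts involved.
The centers of two parts joined by an arc are within distance $2\ell$, so one round on $Q$ costs $O(\ell)$ rounds on $G$.
A phase thus takes $O(\ell)$ rounds with coins and $O(\ell\log^* N)$ rounds without them.
Multiplying by $\ell$ gives the two bounds.
\end{proof}

\section{Conclusions and Open Problems}
\label{sec:conclusion}

One evolving partition and one concave potential suffice to build a layered introvert network decomposition.
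We note two consequences that are not needed for \Cref{thm:main}.

First, Chang and Dolatabadi~\cite[Section~3]{CD26} turn a $(2\varepsilon,\ell,D)$-layered introvert network decomposition, in $O(\ell D)$ rounds, into a cut that separates each vertex from at least a $(\frac14-\varepsilon)$-fraction of its neighbors.
With \Cref{thm:decomp}, their reduction finds such a cut in $O(\log^2 n\log^* n)$ deterministic rounds, for every constant $\varepsilon\in(0,\frac14)$.

Second, the argument also builds an ordinary network decomposition.
Let the parts partition the vertices that have no color yet, and put $w_P=|P|$.
Define proposers as before, in the graph induced by these vertices, and give their arcs weight $1/\sqrt{w_P}$.
In phase $i$, every uncolored vertex that is not a proposer takes color $i$ and drops out.
Among two adjacent vertices in different parts, at least one is a proposer, so each connected component of color $i$ lies in one part.
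If $k_P$ vertices of $P$ drop out, then the proof of \Cref{lem:drop} applies with $k_P/2$ in place of $e_{G_i}(C_P)$, and the equality $2A+W=\Phi_i$ replaces \Cref{lem:available}.
The proof of \Cref{thm:decomp} then gives $O(\log n)$ colors, with components of diameter $O(\log n)$ measured in $G$, in $O(\log^2 n\log^* n)$ deterministic rounds.

The factor $\log^* n$ comes only from computing a new directed cut in every phase.
Can this cost be shared between phases, so that the deterministic bound becomes $O(\log^2 n)$?
Similarly, the assumption $\Delta\geq\Delta_0(\varepsilon)$ enters only through \Cref{thm:bdlp}.
Does \Cref{thm:main} hold for all graphs and all $\Delta$?

\section*{AI Disclosure}
The proof and the text of this paper were produced by an AI system, Anthropic's Claude.

\end{document}
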